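\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}

\newtheorem{Definition}{Definition}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Lemma}{Lemma}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}

\makeatletter
\renewcommand\@biblabel[1]{#1.}
\makeatother

\begin{document}
\title{\textbf{The optimal block RIP constant and the limits of block sparse recovery}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}
We determine how well the best possible measurement matrix can perform on signals with long blocks. Let $\alpha$ be the number of measurements per unknown and $\beta$ the fraction of active blocks. First, we find the exact asymptotic minimum of the block restricted isometry constant over all matrices, for all $0<\beta<\alpha<1$. Second, we prove a converse to Gordon's escape theorem that holds for every matrix: if $s\geq0$ is a random variable with $(\E s)^2>\alpha\E s^2$, then some null vector has block norms asymptotically distributed as a scale mixture of $s$. This condition is sharp, and it gives the optimal phase transition of mixed $l_2/l_q$ minimization for every $0<q\leq1$. Third, for blocks of subexponential length, no matrix and no block separable convex penalty, even when designed together, recover all block sparse signals below the curve $\alpha=4\beta(1-\beta)$. All three results come from one multi-affine parametrization of null vectors, and all three bounds are attained by random matrices with orthogonal rows.

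\medskip
\noindent\textbf{Keywords}
block sparsity $\cdot$ block restricted isometry property $\cdot$ compressed sensing $\cdot$ phase transition $\cdot$ lower bounds

\medskip
\noindent\textbf{Mathematics Subject Classification (2020)}
94A12 $\cdot$ 42C15 $\cdot$ 46B06 $\cdot$ 90C25

\section{Introduction}\label{intro}

Compressed sensing studies the reconstruction of a structured signal $x\in\R^N$ from measurements $y=Ax$, where $A\in\R^{n\times N}$ and $n<N$. For sparse signals the standard method is $l_1$ minimization, and there are two main ways to analyze it. The restricted isometry property (RIP) of Cand\`es and Tao \cite{CT} gives conditions that apply to any matrix, and sharp conditions of this kind were found by Cai and Zhang \cite{CZ}. The geometric approach of Donoho \cite{D} gives precise numbers of measurements, but only for random matrices.

In multi-band sampling \cite{ME} and in regression with grouped variables \cite{YL}, the nonzero entries come in groups. Split $x$ into blocks $x[1],\ldots,x[M]$ of lengths $d_1,\ldots,d_M$, and call $x$ block $k$-sparse if at most $k$ blocks are nonzero. Such signals are commonly recovered by mixed $l_2/l_q$ minimization \cite{EM,SPH,WWX},
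\begin{equation}\label{lq}
\min_z\ \sum_{i=1}^M\|z[i]\|_2^q\quad\text{subject to}\quad Az=y,\qquad 0<q\leq1 .
\end{equation}
For $q=1$ the objective is the norm $\|z\|_{2,1}$, and \eqref{lq} is one of the programs
\begin{equation}\label{cvx}
\min_z\ \sum_{i=1}^M f_i(z[i])\quad\text{subject to}\quad Az=y,\qquad f_i:\R^{d_i}\to\R\ \text{convex}.
\end{equation}
A program \emph{recovers} $x$ if $x$ is its unique solution for $y=Ax$. The block version of the RIP is due to Eldar and Mishali \cite{EM}.

\begin{Definition}[block RIP]
The block restricted isometry constant $\delta_k=\delta_k(A)$ is the least $\delta\geq0$ such that
\begin{equation}\label{rip}
(1-\delta)\|x\|_2^2\leq\|Ax\|_2^2\leq(1+\delta)\|x\|_2^2
\end{equation}
for every block $k$-sparse $x$. Non-integer orders are rounded up.
\end{Definition}

Mixed $l_2/l_1$ minimization recovers all block $k$-sparse signals if $\delta_{2k}<\sqrt2-1$ \cite{EM}, or if $\delta_{2k}<0.4931$ \cite{LL}. Chen and Li \cite{CL} obtained the condition
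\begin{equation}\label{CL}
\delta_{tk}<\sqrt{(t-1)/t},\qquad t>1,
\end{equation}
and showed that its right side cannot be increased when $t\geq4/3$. This settles which values of $\delta_{tk}$ guarantee recovery. It leaves open which values can occur for a given number of measurements, and how many measurements the best matrix needs.

The known answers concern either special matrices or orders of magnitude. Suppose that all blocks have length $d$, so that $N=Md$, and consider sequences of problems with
\begin{equation}\label{regime}
M\to\infty,\qquad n/N\to\alpha\in(0,1),\qquad k/M\to\beta\in(0,1).
\end{equation}
Here $d$ may depend on $M$ in any way. For a uniformly random null space and $d\to\infty$, Stojnic \cite{S}, following \cite{SPH}, showed that $l_2/l_1$ minimization recovers all block $k$-sparse signals when $\beta<1/2$ and $\alpha>4\beta(1-\beta)$. His tool is Gordon's escape theorem \cite{G}. For arbitrary matrices, the bound $n\gtrsim kd+k\log(eM/k)$ is known up to a constant factor \cite{ADR,DU}. Iverson and Miller \cite{IM} computed block RIP constants exactly for an explicit family. Haikin, Zamir and Gavish \cite{HZG1,HZG2} observed that random subsets of many structured frames follow Wachter's law \cite{W}, and proved that this law minimizes certain low order moments among unit norm frames. Convex penalties are compared through RIP based criteria in \cite{TGV}. These results do not exclude that a well designed matrix, perhaps with a penalty adapted to it, beats random matrices by a constant factor.

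In this paper we show that for long blocks this cannot happen. For $u\in[0,1]$ put $\theta_u=\arcsin\sqrt u$, and for $\beta<\alpha$ define
\begin{equation}\label{dstar}
\lambda_-=\sin^2(\theta_\alpha-\theta_\beta),\quad
\lambda_+=\sin^2\min\Big\{\theta_\alpha+\theta_\beta,\frac\pi2\Big\},\quad
\delta^*(\alpha,\beta)=\frac{\lambda_+-\lambda_-}{\lambda_++\lambda_-}.
\end{equation}
We prove three results for arbitrary matrices.
\begin{itemize}
\item Every matrix has $\delta_k\geq\delta^*(\alpha,\beta)-o(1)$ (Theorem \ref{t1}).
\item For every random variable $s\geq0$ with $(\E s)^2>\alpha\E s^2$, every matrix has a null vector whose block norms asymptotically follow a scale mixture of $s$ (Theorem \ref{t2}). This gives an explicit curve below which \eqref{lq} fails, for each $q$.
\item If $\beta<1/2$ and $\log d=o(M)$, no program \eqref{cvx} recovers all block $k$-sparse signals when $\alpha<4\beta(1-\beta)$ (Theorem \ref{t3}).
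\end{itemize}
All three are sharp as $d\to\infty$ (Theorem \ref{t4}). In particular, we obtain the exact measurement rate at which \eqref{CL} becomes attainable.

The proofs share one idea. By a dimension count, a random set containing a fraction $p>\alpha$ of the blocks supports many null vectors. We extend these vectors to multi-affine functions of the indicator of the set. We then replace the indicator by other independent variables with the same first two moments. The vectors stay in the null space and keep their mean square norm, but their shape can now be chosen. The invariance of second moments used here is a standard fact in the analysis of Boolean functions \cite{MOO,O}. To our knowledge, this application to null spaces is new. There is an analogy in information theory, where $4\beta(1-\beta)$ is the largest erasure probability at which an erasure channel is less noisy than a binary symmetric channel with error probability $\beta$ \cite{N}.

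Section \ref{s2} contains the notation and three lemmas. The main results are stated and proved in Section \ref{s3}, and Section \ref{s4} concludes.

\section{Preliminaries}\label{s2}

For $S\subset\{1,\ldots,M\}$, the vector $x[S]$ agrees with $x$ on the blocks in $S$ and is zero elsewhere. If $X$ is a matrix with $N$ rows, $X[i]$ is its $i$th block of rows and $\|X\|_F$ is its Frobenius norm. For $s\in\R^M$, let $D_s$ be the $N\times N$ diagonal matrix that multiplies block $i$ by $s_i$. A function of $s$ is \emph{multi-affine} if it is affine in each $s_i$ separately, and $\partial_j$ is the derivative in $s_j$. A random vector $s\in\R^M$ is \emph{$p$-admissible} if its coordinates are independent and
$$\E s_i=\E s_i^2=p\qquad(1\leq i\leq M).$$
Negative values of $s_i$ are allowed. Logarithms are natural.

The first lemma is the main tool of the paper. In it the block lengths $d_i\geq0$ are arbitrary and $N=\sum_i d_i$.

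\begin{Lemma}\label{l1}
Let $V\subset\R^N$ be a subspace and $0<p\leq1$. There are a multi-affine map $R:\R^M\to\R^{N\times N}$ and a symmetric matrix $0\preceq Q\preceq I$, whose trace $\Delta$ satisfies
$$\dim V-(1-p)N\leq\Delta\leq pN,$$
with the following properties. Write $P(s)=D_sR(s)$.
\begin{description}
\item[{\rm(1)}] $R(s)[i]$ does not depend on $s_i$, and the columns of $P(s)$ lie in $V$ for all $s\in\R^M$.
\item[{\rm(2)}] If $s$ is $p$-admissible, then
$$\E P(s)=\E P(s)^TP(s)=Q,\qquad \E\tr R(s)=\E\|R(s)\|_F^2=\Delta/p.$$
\item[{\rm(3)}] For a fixed matrix $A$, the number $\E\|AR(s)\|_F^2$ is the same for all $p$-admissible $s$.
\item[{\rm(4)}] If $s$ is $p$-admissible, then $p(1-p)\sum_{j=1}^M\E\|\partial_jR(s)\|_F^2\leq N$.
\end{description}
\end{Lemma}

\begin{proof}
For $T\subset\{1,\ldots,M\}$, let $P_T$ be the orthogonal projection onto $V_T=\{h\in V:h=h[T]\}$. Define
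$$P(s)=\sum_T\ \prod_{i\in T}s_i\prod_{i\notin T}(1-s_i)\ P_T .$$
The columns of $P(s)$ lie in $V$, and $P(s)=P_T$ when $s$ is the indicator of $T$. Since $P_T[i]=0$ for $i\notin T$, we have $P(s)[i]=s_iR(s)[i]$, where $R(s)[i]$ is multi-affine and free of $s_i$. This defines $R$ and proves (1).

Consider a monomial of degree at most two in each variable, involving exactly $m$ variables. Its expectation under any $p$-admissible law is $p^m$. So a polynomial of degree at most two in each variable has the same expectation under all such laws. This proves (3). It also shows that in (2) and (4) we may take $s$ to be the indicator of a random set $T$ containing each index independently with probability $p$.

Put $Q=\E P_T$. Then $\Delta=\E\dim V_T$, and the bounds on $\Delta$ follow from
$$\dim V-\sum_{i\notin T}d_i\leq\dim V_T\leq\sum_{i\in T}d_i .$$
The first identity in (2) holds because $P_T^TP_T=P_T$. As $s_i$ is independent of $R(s)[i]$, we have $\E\tr P=p\,\E\tr R$ and $\E\|P\|_F^2=p\,\E\|R\|_F^2$. This gives the second identity.

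Finally, at the indicator of $T$ we have $\partial_jP=P_{T\cup\{j\}}-P_{T\setminus\{j\}}$. This is an orthogonal projection of rank at most $d_j$. Moreover $\partial_jP[i]=s_i\,\partial_jR[i]$ for $i\neq j$, and $\partial_jR[j]=0$. Hence
$$p\,\E\|\partial_jR\|_F^2\leq\E\|\partial_jP\|_F^2\leq d_j .$$
Summing over $j$ proves (4).
\end{proof}

The next lemma shows that rare events carry little of the mean square of $R$.

\begin{Lemma}\label{l2}
Let $0<p,\gamma<1$. Let $s$ be $p$-admissible, with each $s_i$ taking two values with probabilities $\gamma$ and $1-\gamma$. There is $C=C(\gamma)$ such that, for every event $B$ and every integer $L\geq1$,
$$\big(\E\|R(s)\|_F^2\mathbf 1_B\big)^{1/2}\leq\sqrt N\,\big(C^L\PP(B)^{1/4}+L^{-1/2}\big).$$
In particular, $\E\|R(s)\|_F^2\mathbf 1_B=o(N)$ if $\gamma$ is fixed and $\PP(B)\to0$.
\end{Lemma}

\begin{proof}
Put $\chi_i=(s_i-p)/\sqrt{p(1-p)}$ and expand $R=\sum_UR_U\prod_{i\in U}\chi_i$. The products are orthonormal, so parts (2) and (4) of Lemma \ref{l1} give
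$$\sum_U\|R_U\|_F^2\leq N,\qquad\sum_U|U|\,\|R_U\|_F^2\leq N .$$
Let $R'$ be the part of the expansion with $|U|\leq L$. Then $\E\|R-R'\|_F^2\leq N/L$.

By hypercontractivity \cite[Theorem 10.21]{O}, a polynomial $f$ of degree at most $L$ in independent $\gamma$-biased bits satisfies $(\E f^4)^{1/4}\leq C^L(\E f^2)^{1/2}$ with $C=C(\gamma)$. Applying this to each entry of $R'$ and using Minkowski's inequality, we get $(\E\|R'\|_F^4)^{1/2}\leq C^{2L}N$. Thus $\E\|R'\|_F^2\mathbf 1_B\leq C^{2L}N\,\PP(B)^{1/2}$, and the triangle inequality finishes the proof.
\end{proof}

The last lemma is needed only for sharpness. It is a standard application of Gordon's theorem, in the manner of \cite{S}.

\begin{Lemma}\label{l3}
Let all blocks have length $d$, and let $M,d\to\infty$. Let $W\subset\R^N$ be a uniformly distributed subspace of codimension $m$, where $m/N\to\rho_0\in(0,1)$. For each fixed $0<\rho<\rho_0$, with probability tending to one,
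$$\|h\|_{2,1}^2\geq\rho M\|h\|_2^2\qquad\text{for all }h\in W.$$
\end{Lemma}

\begin{proof}
Let $g$ be a standard Gaussian vector. For a closed subset $\Omega$ of the unit sphere put $w=\E\max_{h\in\Omega}\langle g,h\rangle$. Gordon's theorem \cite{G} states that if $w<m/\sqrt{m+1}$, then
$$\PP(W\cap\Omega\neq\emptyset)\leq3.5\exp\big(-(m/\sqrt{m+1}-w)^2/18\big).$$
Take $\Omega=\{h:\|h\|_2=1,\ \|h\|_{2,1}\leq\sqrt{\rho M}\}$. For $h\in\Omega$,
$$\langle g,h\rangle\leq\sum_i\|g[i]\|_2\|h[i]\|_2\leq\sqrt{\rho N}+\Big(\sum_i(\|g[i]\|_2-\sqrt d)^2\Big)^{1/2}.$$
Since $\E(\|g[i]\|_2-\sqrt d)^2\leq\E(\|g[i]\|_2^2-d)^2/d=2$, we obtain $w\leq\sqrt N(\sqrt\rho+\sqrt{2/d})$. The lemma follows.
\end{proof}

\section{Main results}\label{s3}

From now on all blocks have length $d$. We first prove the three bounds for arbitrary matrices, and then show that they are attained. We begin with the block RIP.

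\begin{Theorem}\label{t1}
Assume \eqref{regime} with $\beta<\alpha$. Every sequence of matrices $A\in\R^{n\times N}$ satisfies
$$\liminf\delta_k(A)\geq\delta^*(\alpha,\beta).$$
More generally, suppose that for a fraction $1-o(1)$ of the sets $S$ of $k$ blocks, \eqref{rip} holds with constant $\delta=\delta(M)$ for all $x$ supported on $S$. Then $\liminf\delta\geq\delta^*(\alpha,\beta)$.
\end{Theorem}

\begin{proof}
We prove the second statement. Passing to a subsequence, we may assume that $\delta\to\delta_\infty<1$. Call a set of blocks good if \eqref{rip} holds for all vectors supported on it. Subsets of good sets are good. Cover $\{1,\ldots,M\}$ by $\lceil M/k\rceil$ sets of size $k$ and permute the indices at random. For large $M$, all the permuted sets are good with positive probability. Hence the operator norm satisfies
\begin{equation}\label{norm}
\|A\|^2\leq\lceil M/k\rceil(1+\delta)=O(1).
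\end{equation}

Fix $p\in(\alpha,1)$ and apply Lemma \ref{l1} to $V=\ker A$. Then $\Delta\geq pN-n=(p-\alpha-o(1))N$. By parts (2) and (3) of that lemma, the number
$$\Lambda=\frac{\E\|AR(s)\|_F^2}{(1-p)\,\E\|R(s)\|_F^2}$$
is the same for all $p$-admissible $s$.

Fix $\gamma\in(0,\beta)$. Let $S$ contain each index independently with probability $\gamma$, and let $\omega$ be its indicator. For either choice of sign, put
$$s_i=p\mp c(\omega_i-\gamma),\qquad c=\sqrt{\frac{p(1-p)}{\gamma(1-\gamma)}},\qquad X=D_\omega R(s).$$
Then $s$ is $p$-admissible, and the columns of $X$ are supported on $S$. Since $R(s)[i]$ is independent of $\omega_i$,
\begin{equation}\label{X}
\E\|X\|_F^2=\gamma\,\E\|R(s)\|_F^2=\gamma\Delta/p .
\end{equation}
By Lemma \ref{l1}(1),
$$0=AD_sR(s)=(p\pm c\gamma)AR(s)\mp cAX .$$
Thus $AX=(\gamma\pm p/c)AR(s)$. We also have
$$(\gamma\pm p/c)^2=\frac{\gamma}{1-p}\Big(\sqrt{p(1-\gamma)}\pm\sqrt{\gamma(1-p)}\Big)^2=\frac{\gamma}{1-p}\sin^2(\theta_p\pm\theta_\gamma).$$
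Together with \eqref{X}, this gives the exact identity
\begin{equation}\label{key}
\frac{\E\|AX\|_F^2}{\E\|X\|_F^2}=\Lambda\sin^2(\theta_p\pm\theta_\gamma).
\end{equation}

Let $B$ be the event that $S$ is not good. We have $\PP(|S|>k)\to0$. Conditionally on $|S|=j\leq k$, the set $S$ is distributed as a random $j$-subset of a random $k$-set. Hence $\PP(B)\to0$, and Lemma \ref{l2} gives $\E\|X\|_F^2\mathbf 1_B=o(N)$. By \eqref{norm}, also $\E\|AX\|_F^2\mathbf 1_B=o(N)$. Outside $B$ we may apply \eqref{rip} to each column of $X$. Since \eqref{X} is of order $N$, we conclude from \eqref{key} that
$$1-\delta-o(1)\leq\Lambda\sin^2(\theta_p\pm\theta_\gamma)\leq1+\delta+o(1).$$

Use the upper bound with the plus sign and $\gamma=\gamma_1$, and the lower bound with the minus sign and $\gamma=\gamma_2$. The same $\Lambda$ appears in both, so
$$(1-\delta_\infty)\sin^2(\theta_p+\theta_{\gamma_1})\leq(1+\delta_\infty)\sin^2(\theta_p-\theta_{\gamma_2}).$$
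Let $p\to\alpha$, $\gamma_1\to\min\{\beta,1-\alpha\}$ and $\gamma_2\to\beta$. We get $(1-\delta_\infty)\lambda_+\leq(1+\delta_\infty)\lambda_-$, which is the claim.
\end{proof}

\begin{Remark}
No normalization of the columns or tightness of the frame is assumed. Up to a common factor, $\lambda_\pm$ are the extreme points of the support of Wachter's law. For $d=1$, the theorem therefore says that no frame has typical subframes with a smaller condition number than this law predicts; compare \cite{HZG1,HZG2}.
\end{Remark}

We turn to the shapes of null vectors. A sequence of vectors $h\in\R^{Md}$ has \emph{profile} $Y$, where $Y\geq0$ is a random variable, if $\|h\|_2^2=O(M)$ and the empirical distribution of $\|h[1]\|_2,\ldots,\|h[M]\|_2$ converges weakly to the law of $Y$.

\begin{Theorem}\label{t2}
Let $M\to\infty$ and $n/N\to\alpha\in(0,1)$. Let $s_0\geq0$ be a square integrable random variable with
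\begin{equation}\label{mom}
(\E s_0)^2>\alpha\,\E s_0^2 .
\end{equation}
For every sequence of matrices $A\in\R^{n\times N}$ there are, along a subsequence, vectors $h\in\ker A$ with profile $\sigma s_0$. Here $\sigma\geq0$ is independent of $s_0$ and $0<\E\sigma^2<\infty$.
\end{Theorem}

\begin{proof}
A constant factor can be absorbed into $\sigma$, so we may assume that $\E s_0=\E s_0^2=p\in(\alpha,1]$. Apply Lemma \ref{l1} to $V=\ker A$. There is a constant $\tau>0$ with $\tau\leq\Delta/(pN)\leq1$ for large $M$.

Let $s=(s_1,\ldots,s_M)$ consist of independent copies of $s_0$. Independently, let $\zeta\in\R^N$ have independent entries equal to $\pm d^{-1/2}$ with equal probabilities. Put
$$h=P(s)\zeta\in\ker A,\qquad\sigma_i=\|R(s)[i]\zeta\|_2,\qquad\bar\sigma=\frac1M\sum_i\sigma_i .$$
Then $\|h[i]\|_2=s_i\sigma_i$, and $\sigma_i$ does not depend on $s_i$. By Lemma \ref{l1}(2),
\begin{equation}\label{second}
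\E\sum_i\sigma_i^2\leq M,\qquad\E\|h\|_2^2\leq M .
\end{equation}
Each block of $\zeta$ is a unit vector, so
$$\E\bar\sigma\geq\frac1M\E\langle\zeta,R(s)\zeta\rangle=\frac{\Delta}{pN}\geq\tau .$$
Since $\E\bar\sigma^2\leq1$, the Paley--Zygmund inequality gives
\begin{equation}\label{PZ}
\PP(\bar\sigma\geq\tau/2)\geq\tau^2/4 .
\end{equation}

Next we show that the empirical distribution of the pairs $(s_i,\sigma_i)$ is close to a product. For integers $u,v\geq0$ put
$$\phi_i=e^{-us_i}-\E e^{-us_0},\qquad\psi_i=e^{-v\sigma_i},\qquad Z_{u,v}=\frac1M\sum_i\phi_i\psi_i .$$
For $i\neq j$, let $\psi_i^j$ be $\psi_i$ with $s_j$ replaced by $p$. The products $\psi_i^j\psi_j$ and $\psi_i^j\psi_j^i$ do not depend on $s_j$, and $\psi_i\psi_j^i$ does not depend on $s_i$. As $\E\phi_i=\E\phi_j=0$, it follows that
$$\E\,\phi_i\phi_j\psi_i\psi_j=\E\,\phi_i\phi_j(\psi_i-\psi_i^j)(\psi_j-\psi_j^i).$$
Now $|\phi_i|\leq1$ and $|\psi_i-\psi_i^j|\leq v|s_j-p|\,\|\partial_jR[i]\zeta\|_2$, where $\partial_jR$ is free of $s_j$. By Lemma \ref{l1}(4),
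\begin{align*}
M^2\,\E Z_{u,v}^2&\leq M+\sum_{i\neq j}\E(\psi_i-\psi_i^j)^2\\
&\leq M+\frac{v^2p(1-p)}{d}\sum_j\E\|\partial_jR\|_F^2\leq(1+v^2)M .
\end{align*}
Combine this with \eqref{second}, \eqref{PZ} and Markov's inequality. For a constant $C$ depending only on $\tau$, and each large $M$, there is an outcome with
$$\bar\sigma\geq\frac\tau2,\qquad\|h\|_2^2+\sum_i\sigma_i^2\leq CM,\qquad\sum_{u,v\geq0}2^{-u-v}Z_{u,v}^2\leq\frac CM .$$

Fix these outcomes. Along a subsequence, the empirical distribution of the $\sigma_i$ converges to the law of some $\sigma$ with $\E\sigma^2\leq C$. By uniform integrability, $\E\sigma\geq\tau/2$. Take $\sigma$ independent of $s_0$. Since each $Z_{u,v}$ tends to zero, all empirical mixed moments of $(e^{-s_i},e^{-\sigma_i})\in[0,1]^2$ converge to those of $(e^{-s_0},e^{-\sigma})$. So the empirical distribution of $(s_i,\sigma_i)$ converges to the law of $(s_0,\sigma)$, and $h$ has profile $\sigma s_0$.
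\end{proof}

\begin{Remark}
The factor $\sigma$ cannot be taken constant. For example, the $N/2$ equations $h[2i]=2h[2i-1]$ exclude a nonzero constant profile, although a positive constant satisfies \eqref{mom}.
\end{Remark}

For a homogeneous penalty the factor $\sigma$ is harmless. For $0<q\leq1$ and $0<\beta<1/2$ define
$$F_q(\beta,\ell)=\frac{(\beta^{1-1/q}+\ell^{1-1/q})^2}{\beta^{1-2/q}+\ell^{1-2/q}},\qquad
\alpha_q(\beta)=\max_{\beta\leq\ell\leq1-\beta}F_q(\beta,\ell).$$
For instance, $\alpha_1(\beta)=4\beta(1-\beta)$, and $\alpha_{1/2}(\beta)=(1+2/\sqrt3)\beta$ for $\beta\leq1-1/\sqrt3$. We use the standard null space criterion: \eqref{lq} recovers all block $k$-sparse signals if and only if
\begin{equation}\label{nsp}
\sum_{i\in S}\|h[i]\|_2^q<\sum_{i\notin S}\|h[i]\|_2^q\qquad\text{for all }h\in\ker A\setminus\{0\},\ |S|=k .
\end{equation}
Necessity follows by comparing $-h[S]$ with $h[S^c]$, and sufficiency from the subadditivity of $\|\cdot\|_2^q$.

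\begin{Corollary}\label{c1}
Assume \eqref{regime} with $\beta<1/2$ and $\alpha<\alpha_q(\beta)$. For every sequence of matrices and all large $M$, program \eqref{lq} fails to recover some block $k$-sparse signal.
\end{Corollary}

\begin{proof}
Otherwise, pass to a subsequence on which \eqref{nsp} holds. Choose $\ell\in[\beta,1-\beta]$ with $F_q(\beta,\ell)>\alpha$. Let $s_0$ equal $a$ on an event $G$ of probability $\beta$, equal $\ell^{-1/q}$ on a disjoint event of probability $\ell$, and vanish elsewhere. For $a=\beta^{-1/q}$ we have $(\E s_0)^2/\E s_0^2=F_q(\beta,\ell)$. Take $a$ slightly larger. Then \eqref{mom} still holds, and $\E s_0^q\mathbf 1_G>\frac12\E s_0^q$.

Theorem \ref{t2} gives null vectors $h$ with profile $Y=\sigma s_0$, where we may take $\sigma$ independent of $(s_0,\mathbf 1_G)$. Hence $\E Y^q\mathbf 1_G>\frac12\E Y^q$. The bound $\|h\|_2^2=O(M)$ gives uniform integrability, so the empirical quantile function of the numbers $\|h[i]\|_2^q$ converges in $L_1(0,1)$ to that of $Y^q$. The integral of the latter over $(1-\beta,1)$ is at least $\E Y^q\mathbf 1_G$. So for large $M$ the $k$ largest of these numbers exceed half of their total, contradicting \eqref{nsp}.
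\end{proof}

One might hope to beat the curve $\alpha_1$ with a different convex penalty, adapted to the matrix. The next theorem rules this out. The functions $f_i$ need not be even, homogeneous or equal to each other.

\begin{Theorem}\label{t3}
Let $1\leq k\leq M/2$ and $\beta=k/M$. Let $A\in\R^{n\times N}$, and let $f_1,\ldots,f_M:\R^d\to\R$ be convex. If \eqref{cvx} recovers all block $k$-sparse signals, then
$$\frac nN\geq4\beta(1-\beta)-9\sqrt{\frac{2\log N}{M}} .$$
\end{Theorem}

\begin{proof}
We first reduce to norms. Assume $f_i(0)=0$, write $f(z)=\sum_if_i(z[i])$, and put
$$|v|_i=\lim_{t\downarrow0}\frac{f_i(tv)+f_i(-tv)}{t}.$$
Directional derivatives of a convex function are sublinear, so $|\cdot|_i$ is a seminorm. Let $h\in\ker A$ and $|S|\leq k$. Recovery gives $f(-th[S])\leq f(th[S^c])$ for every real $t$. Add the inequalities for $t$ and $-t$, divide by $t>0$, and let $t\downarrow0$. This yields
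\begin{equation}\label{weak}
\sum_{i\in S}|h[i]|_i\leq\sum_{i\notin S}|h[i]|_i .
\end{equation}

We claim that a null vector $h$ with $|h[i]|_i=0$ for all $i$ is zero. For such $h$, each convex function $\varphi_i(t)=f_i(th[i])$ has a derivative $c_i$ at $0$. Since the zero signal is recovered, $\sum_ic_i=0$. For any $t_0$, the signal $x=t_0h[\{i\}]$ is also recovered, so
$$f(x+th)=\varphi_i(t_0+t)-c_it+o(t)$$
is minimal at $t=0$. By convexity, $t_0$ minimizes $\varphi_i(t)-c_it$. As $t_0$ is arbitrary, $\varphi_i(t)=c_it$. Thus $f(h)=0=f(0)$, and uniqueness gives $h=0$.

Now take the quotient of each block by the kernel of its seminorm. By the claim, $\ker A$ maps injectively onto a subspace $V$ of the resulting space, whose dimension is $N'\leq N$. We may assume $V\neq\{0\}$, since otherwise $n\geq N$. Inequality \eqref{weak} holds on $V$. By John's theorem \cite{J}, each quotient has coordinates in which $\|v\|_2\leq|v|_i\leq\sqrt d\,\|v\|_2$. In these coordinates $|h|=\sum_i|h[i]|_i$ satisfies
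\begin{equation}\label{john}
\|h\|_2\leq|h|\leq\sqrt N\,\|h\|_2 .
\end{equation}

Put $\eta=\sqrt{2\log N/M}$ and $b=\beta-2\eta$. We may assume $b>0$, as the theorem is trivial otherwise. Let $S$ contain each index independently with probability $b+\eta$. Set $(\epsilon_i,r_i)=(1,1-b)$ for $i\in S$ and $(\epsilon_i,r_i)=(-1,b)$ for $i\notin S$. With $w=b(1-b)$ and $\kappa=\eta(1-2b)\geq0$, we find
$$\E r_i=2w+\kappa,\qquad\E r_i^2=w+\kappa,\qquad\E\epsilon_ir_i=\eta\geq\eta\,\E r_i .$$
So $s_i=r_i(2w+\kappa)/(w+\kappa)$ defines a $p$-admissible vector, where
$$1\geq p=\frac{(2w+\kappa)^2}{w+\kappa}\geq4w\geq4\beta(1-\beta)-8\eta .$$

Apply Lemma \ref{l1} to $V\subset\R^{N'}$. Then $\Delta\geq N-n-(1-p)N'\geq pN-n$. Let $\zeta$ be a unit eigenvector of $Q$ for its largest eigenvalue, and put $h=P(s)\zeta\in V$. By Lemma \ref{l1}(2) and \eqref{john},
$$\E\|h\|_2^2\leq1,\qquad\E|h|\geq\langle\zeta,Q\zeta\rangle\geq\Delta/N\geq p-n/N .$$
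We have $|h[i]|_i=s_i\,|R(s)[i]\zeta|_i$, and the second factor is independent of $(\epsilon_i,s_i)$. Therefore
$$\E\sum_i\epsilon_i|h[i]|_i\geq\eta\,\E|h|\geq\eta(p-n/N).$$
By \eqref{weak}, the sum on the left is nonpositive when $|S|\leq k$. Hoeffding's inequality gives $\PP(|S|>k)\leq e^{-2\eta^2M}=N^{-4}$. Using \eqref{john} and the Cauchy--Schwarz inequality, we obtain
$$\eta(p-n/N)\leq\E|h|\mathbf 1_{\{|S|>k\}}\leq N^{-3/2}\leq\eta^2 .$$
Hence $n/N\geq p-\eta\geq4\beta(1-\beta)-9\eta$.
\end{proof}

\begin{Remark}
Separability cannot be dropped. A generic matrix with $2kd$ rows is injective on block $k$-sparse vectors. Consider the norm whose unit ball is the convex hull of the block $k$-sparse $x$ with $\|Ax\|_2=1$. By strict convexity of the Euclidean ball, minimizing this norm recovers all block $k$-sparse signals.
\end{Remark}

We now show that all of the above bounds are sharp for long blocks. The case $q=1$ of part (3) is Stojnic's result \cite{S}.

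\begin{Theorem}\label{t4}
Assume \eqref{regime} and $d\to\infty$. There are matrices $U\in\R^{n\times N}$ with orthonormal rows that have the following properties.
\begin{description}
\item[{\rm(1)}] If $\beta<\alpha$, then $A=\sqrt{2/(\lambda_++\lambda_-)}\,U$ satisfies $\delta_k(A)\to\delta^*(\alpha,\beta)$.
\item[{\rm(2)}] If $s_0\geq0$ is square integrable and $(\E s_0)^2<\alpha\E s_0^2$, then the conclusion of Theorem \ref{t2} fails for $U$.
\item[{\rm(3)}] If $\beta<1/2$ and $\alpha>\alpha_q(\beta)$, then for large $M$ program \eqref{lq} with the matrix $U$ recovers all block $k$-sparse signals.
\end{description}
\end{Theorem}

\begin{proof}
Apply Lemma \ref{l3} to a uniformly distributed subspace $V$ of codimension $n$ and to $V^\perp$. We obtain subspaces with
\begin{align}
\|h\|_{2,1}^2&\geq(\alpha-o(1))M\|h\|_2^2&&(h\in V),\label{V}\\
\|h\|_{2,1}^2&\geq(1-\alpha-o(1))M\|h\|_2^2&&(h\in V^\perp),\label{Vp}
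\end{align}
uniformly in $h$. Let the rows of $U$ be an orthonormal basis of $V^\perp$.

(1) Let $|S|=k$. Let $h$ be a unit vector with $\|h\|_{2,1}^2\geq\rho M$, and write $\|h[S]\|_2=\sin\varphi$ with $0\leq\varphi\leq\pi/2$. The Cauchy--Schwarz inequality on $S$ and on $S^c$ gives
$$\sqrt\rho\leq\sqrt{k/M}\,\sin\varphi+\sqrt{1-k/M}\,\cos\varphi=\cos(\varphi-\theta_{k/M}).$$
So $\varphi\leq\pi/2-\theta_\rho+\theta_{k/M}$. If $x$ is a unit vector supported on $S$, then $|\langle x,h\rangle|\leq\sin\varphi$. By \eqref{V} and \eqref{Vp}, the squared lengths of the projections of $x$ onto $V$ and $V^\perp$ are therefore at most $1-\lambda_-+o(1)$ and $\lambda_++o(1)$, respectively. Thus
$$\lambda_--o(1)\leq\|Ux\|_2^2\leq\lambda_++o(1).$$
This gives $\limsup\delta_k(A)\leq\delta^*(\alpha,\beta)$, and Theorem \ref{t1} gives the reverse bound.

(2) Suppose that vectors in $V$ have profile $Y=\sigma s_0$. By uniform integrability, $\|h\|_{2,1}/M\to\E Y$. By Fatou's lemma, $\liminf\|h\|_2^2/M\geq\E Y^2$. So \eqref{V} gives $(\E Y)^2\geq\alpha\E Y^2$. Since $\sigma$ is independent of $s_0$ and $0<(\E\sigma)^2\leq\E\sigma^2$, we get $(\E s_0)^2\geq\alpha\E s_0^2$.

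(3) Suppose that $h\in V\setminus\{0\}$ and $S$ violate \eqref{nsp}. We show that
\begin{equation}\label{ratio}
\|h\|_{2,1}^2\leq\alpha_q(k/M)\,M\|h\|_2^2 .
\end{equation}
As $\alpha_q$ is continuous, this contradicts \eqref{V} for large $M$. Note that $F_q$ is homogeneous of degree one, and that $M\alpha_q(k/M)\geq F_q(k,k)=2k$.

Put $u=\|h[S]\|_{2,1}$ and $v=\|h[S^c]\|_{2,1}$. If $v=0$, then $\|h\|_{2,1}^2\leq k\|h\|_2^2$ and \eqref{ratio} holds. Otherwise put $m=v^2/\|h[S^c]\|_2^2\leq M-k$. Then
\begin{equation}\label{uv}
\frac{\|h\|_{2,1}^2}{\|h\|_2^2}\leq\frac{(u+v)^2}{u^2/k+v^2/m}\leq k+m,
\end{equation}
which settles the case $m\leq k$. Let $m>k$. H\"older's inequality, applied on $S$ and on $S^c$, gives
$$k^{1-q}u^q\geq\sum_{i\in S}\|h[i]\|_2^q\geq\sum_{i\notin S}\|h[i]\|_2^q\geq\frac{v^{2-q}}{\|h[S^c]\|_2^{2-2q}}=m^{1-q}v^q .$$
Hence $u/v\geq(m/k)^{1/q-1}\geq k/m$. The middle term of \eqref{uv} is a decreasing function of $u/v$ on $[k/m,\infty)$, and its value at $(m/k)^{1/q-1}$ is $F_q(k,m)$. This proves \eqref{ratio}.
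\end{proof}

\begin{Remark}
Theorems \ref{t1} and \ref{t4} determine when the condition \eqref{CL} can be met. For $t\beta<\alpha\leq1-t\beta$, formula \eqref{dstar} reads
$$\delta^*(\alpha,t\beta)=\frac{2\sqrt r}{1+r},\qquad r=\frac{\alpha(1-t\beta)}{t\beta(1-\alpha)}>1 .$$
In this range, for large $M$ and $d$, some matrix satisfies \eqref{CL} if
$$\frac{\alpha}{1-\alpha}>\frac{\sqrt t+1}{\sqrt t-1}\cdot\frac{t\beta}{1-t\beta},$$
and none does if the inequality is strictly reversed. As $\beta\to0$, the critical value of $n/(kd)$ tends to $t(\sqrt t+1)/(\sqrt t-1)$. With $\phi=(1+\sqrt5)/2$, this is smallest at $t=\phi^2\approx2.618$, where it equals $\phi^5\approx11.09$. So although \eqref{CL} is sharp as an RIP condition, for small $\beta$ it requires about $2.77$ times as many measurements as $l_2/l_1$ minimization itself, even with the best order and the best matrix.
\end{Remark}

\section{Conclusion}\label{s4}

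For signals with long blocks, we have found the smallest block RIP constant over all matrices and the best possible phase transition of mixed $l_2/l_q$ minimization for every $0<q\leq1$. We have also found the threshold for a distribution of block norms to occur, up to a scale mixture, in every null space. For long blocks of subexponential length, a random matrix with the mixed $l_2/l_1$ norm is asymptotically optimal among all pairs of a matrix and a block separable convex penalty.

Two questions remain open. The lower bounds also hold for fixed $d$, including $d=1$, but we prove them sharp only as $d\to\infty$, and the optimal constants for fixed $d$ are not determined here. Also, Theorem \ref{t3} gives the sharp curve only when $\log d=o(M)$. Corollary \ref{c1} removes this restriction for Euclidean block norms, and we do not know whether it can be removed in general.

\end{document}
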